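# The Vapnik–Chervonenkis Dimension and the Exact Identification of Quantum Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum change point can be located without error, with a probability that stays finite however long the sequence is. We determine which kinds of change share this property. Each particle is in one of two known pure states with overlap $c<1$, and the set of mutated particles is drawn uniformly from a known class of patterns. If the class has Vapnik–Chervonenkis dimension $d$, a collective measurement identifies the whole pattern without error with probability at least $(1-c)^{4d}$, for any number of particles and patterns. Hence a family of shapes can be identified with probability bounded away from zero on all finite arrangements of particles if and only if its dimension is finite. The bound holds even for the harmonic mean of the conditional success probabilities, and there the constant 4 is optimal. As $c\to1$, the worst-case exponent of $1-c$ is of order $d$. Using recent results on teaching sets, we show that for separable measurements it is of order $d^2$. For ample classes, which include repeated switching and monotone interfaces, we obtain the optimal measurement from a quadratic program and prove the sharp bound $[(1-c)/(1+c)]^d$. If errors are allowed, the sharp bound over all classes and priors is $(1-c^2)^d$.

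---

A source of quantum particles can go wrong in many ways. It may switch once to a wrong state, it may switch back and forth, or a whole region of an array may be altered. Locating such changes from data is an old task of statistics [1], and its simplest quantum version has a surprising answer. Suppose that a sequence of $n$ particles switches once between two known pure states with overlap $c$. There are $n$ nonorthogonal hypotheses, yet the probability of finding the right one does not vanish as $n$ grows [2]. Sentís, Calsamiglia and Muñoz-Tapia [3] showed that this remains true when wrong answers are forbidden and an inconclusive answer is allowed. They solved this unambiguous problem for every $n$, found the limit $(1-c)/(1+c)$, and raised the question of several change points.

Later work has treated one model at a time. Online protocols [4] and changes of channels [5] have been studied for a single switch. Permutation symmetry gives the solution for a fixed number of isolated anomalies [6]. Several changes have been formulated as a semidefinite program (SDP) [7], and the minimum-error asymptotics is known for a mutated interval [8]. Edges between unknown states have been treated on a line, with errors allowed, and higher dimensions were left open [9]. These analyses use the symmetry or the explicit form of a particular Gram matrix. They do not say which property of the hypotheses keeps the success probability finite.

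In this Letter we show that, for known states, this property is a finite Vapnik–Chervonenkis (VC) dimension [10]. This dimension is known to govern approximate learning from classical or quantum examples [11]. Here we have a single copy of each particle, we must recover every site, and no error is tolerated. We first prove a bound for all classes of patterns. We then solve a large family of classes exactly, and finally compare collective and local measurements.

Let us fix the setting. Denote the default and mutated states by $|\psi_0\rangle=|0\rangle$ and $|\psi_1\rangle=|\phi\rangle$, with $c=\langle0|\phi\rangle\in(0,1)$, and put

$$p=1-c,\qquad K=\frac{1+c}{1-c}.$$

A *pattern* is a string $x\in\{0,1\}^n$, which we also regard as the set of mutated sites. The hypotheses form a known *class* $F\subseteq\{0,1\}^n$ of $N\ge1$ patterns. The source states and their Gram matrix are

$$|\Psi_x\rangle=\bigotimes_{i=1}^n|\psi_{x_i}\rangle,\qquad G_{xy}=c^{|x\oplus y|},\tag{1}$$

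where $x\oplus y$ is the set of sites at which $x$ and $y$ differ. The states are linearly independent, so $G>0$.

An unambiguous measurement has one inconclusive outcome and elements $E_x$ with $\langle\Psi_y|E_x|\Psi_y\rangle=\gamma_x\delta_{xy}$ for all $x,y\in F$. The *efficiencies* $\gamma_x$ can be realized if and only if $\Gamma=\mathrm{diag}\{\gamma_x\}$ satisfies $0\le\Gamma\le G$ [3,12]. In particular, for all real numbers $v_x$,

$$\sum_x\gamma_xv_x^2\le\Big\|\sum_xv_x|\Psi_x\rangle\Big\|^2.\tag{2}$$

For a prior $\eta$, let $P_{\rm s}(\eta)$ be the maximum of $\sum_x\eta_x\gamma_x$. We write $P_{\rm s}$ when the prior is uniform. We also use

$$R=\min_{0<\Gamma\le G}\ \sum_x\frac1{\gamma_x}.\tag{3}$$

Thus $N/R$ is the best harmonic mean of the efficiencies. It is a more demanding figure of merit than $P_{\rm s}$, because no hypothesis can be given up.

For a set $S$ of sites, let $F_S$ be the set of restrictions to $S$ of the patterns in $F$. The set $S$ is *shattered* if $F_S=\{0,1\}^S$. The VC dimension of $F$ is the largest size of a shattered set. A single change point has dimension one, since a mutated particle is never followed by a default one. Our main result is the following.

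**Theorem 1.** *For every class $F$ of VC dimension at most $d$ there is an unambiguous measurement with*

$$\frac1N\sum_{x\in F}\frac1{\gamma_x}\le(1-c)^{-4d}.\tag{4}$$

*No constant smaller than 4 makes Eq. (4) valid for all $F$, $d$ and $c$.*

By the Cauchy–Schwarz inequality, this one measurement gives

$$P_{\rm s}\ge(1-c)^{4d},\qquad P_{\rm s}(\eta)\ge(1-c)^{4d}\,\frac{\big(\sum_x\sqrt{\eta_x}\big)^2}{N}\tag{5}$$

for all priors at once. All but a fraction $\epsilon$ of the patterns have efficiency at least $\epsilon(1-c)^{4d}$, and every pattern has efficiency at least $(1-c)^{4d}/N$.

The theorem has a converse. Consider any family $\mathcal H$ of regions of a space. Place finitely many particles at distinct points, mutate those that lie in an unknown region of $\mathcal H$, and take the distinct patterns that arise to be equally likely. Let $d$ be the largest number of points that $\mathcal H$ shatters. On $d$ shattered points the class is the full cube, and Eq. (2) with $v_x=(-1)^{|x|}$ gives $\sum_x\gamma_x\le(2p)^d$. Therefore

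$$(1-c)^{4d}\le\inf_{\text{arrangements}}P_{\rm s}\le(1-c)^d,\tag{6}$$

and the infimum is zero if arbitrarily large sets are shattered. *The success probability is bounded away from zero if and only if $\mathcal H$ has finite VC dimension.* For example, straight edges and discs in the plane have $d=3$, and flat interfaces in space have $d=4$. The particles need not form a lattice.

Let us prove Eq. (4). Equation (3) is an SDP in the variables $1/\gamma_x$. Its dual provides vectors $v_x$ in a Euclidean space such that (see Appendix A)

$$R=\sum_{x,y}G_{xy}\langle v_x,v_y\rangle\le\sum_x\|v_x\|.\tag{7}$$

We need to show that the terms of this quadratic form cannot cancel too well.

Let $\mathbb E_q$ denote the average over a random set $S$ that contains each site independently with probability $q$. For $q=p$, the probability that $x$ and $y$ agree on $S$ is exactly $G_{xy}$. For $a\in F_S$ define

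$$v_S(a)=\sum_{x:\,x|_S=a}v_x,\qquad \ell(S)=\sum_{a\in F_S}\|v_S(a)\|,\qquad L(q)=\mathbb E_q\,\ell(S).$$

Since $|F_S|\le N$, the Cauchy–Schwarz and Jensen inequalities give

$$\sum_{x,y}G_{xy}\langle v_x,v_y\rangle=\mathbb E_p\sum_{a\in F_S}\|v_S(a)\|^2\ge\frac{L(p)^2}{N}.\tag{8}$$

At $q=1$ nothing cancels, and $L(1)=\sum_x\|v_x\|$. We now follow the cancellations as sites are removed from $S$.

Call two strings *neighbors* if they differ at exactly one site. We use a lemma of Haussler, Littlestone and Warmuth [13]: a class $A$ of VC dimension at most $d$ contains at most $d|A|$ unordered pairs of neighbors. Removing a site $i$ from $S$ merges the neighbors $a,b\in F_S$ that differ at $i$, and merges nothing else. Each merger lowers $\ell$ by

$$\|v_S(a)\|+\|v_S(b)\|-\|v_S(a)+v_S(b)\|\le2\min\{\|v_S(a)\|,\|v_S(b)\|\}.$$

Let $A_\tau=\{a\in F_S:\|v_S(a)\|>\tau\}$, and let $e(A_\tau)$ be its number of pairs of neighbors. Each $A_\tau$ has dimension at most $d$, so

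$$\sum_{i\in S}\big[\ell(S)-\ell(S\setminus\{i\})\big]\le2\int_0^\infty e(A_\tau)\,\mathrm d\tau\le2d\int_0^\infty|A_\tau|\,\mathrm d\tau=2d\,\ell(S).\tag{9}$$

Differentiating the product measure gives $L'(q)=\sum_i\mathbb E_q[\ell(S\cup\{i\})-\ell(S\setminus\{i\})]$. The average of the left side of Eq. (9) is therefore $qL'(q)$. It follows that $qL'(q)\le2dL(q)$, so $q^{-2d}L(q)$ is nonincreasing and

$$L(p)\ge p^{2d}\sum_x\|v_x\|.\tag{10}$$

Equations (7), (8) and (10) give $R\ge p^{4d}R^2/N$, which is Eq. (4). The optimality of the constant 4 is proved in Appendix C.

The idea of applying the lemma of Ref. [13] with weights to random restrictions comes from Haussler's packing theorem [14], and the differentiation is the Margulis–Russo formula. Reverse inequalities for erasure and noise, in terms of the number or length of the strings, also underlie classical population recovery [15].

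We next turn to classes for which the optimum can be found exactly. A class always shatters at least $N$ sets, counting the empty set. It is called *ample*, or lopsided, if it shatters exactly $N$ [16]. Besides the single change point, the following classes are ample.

* *At most $d$ change points.* The source starts in the default state and switches at most $d$ times between $|0\rangle$ and $|\phi\rangle$. There are $\sum_{j\le d}\binom nj$ patterns, and the shattered sets are those of size at most $d$.
* *At most $d$ anomalies.* The count and the shattered sets are the same.
* *Monotone spreading.* The sites are partially ordered, and a site can mutate only if all its predecessors have. The shattered sets are the antichains, and a pattern is specified by its antichain of maximal elements. This covers damage growing from the root of a tree and staircase interfaces in any spatial dimension.

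A *cube* $Q$ with direction set $S$ consists of the $2^{|S|}$ strings that take prescribed values outside $S$. We write $\dim Q=|S|$, and single strings count as cubes. Let $\tilde G_{xy}=(-c)^{|x\oplus y|}$.

**Theorem 2.** *Let $F$ be ample, with VC dimension at most $d$.*

*(a) The minimum in Eq. (3) is given by*

$$\frac1{\gamma_x}=\sum_{Q:\ x\in Q\subseteq F}\Big(\frac c{1-c}\Big)^{\dim Q},\qquad R=\sum_{T\ \mathrm{shattered}}K^{|T|}.\tag{11}$$

*In particular, $P_{\rm s}\ge[(1-c)/(1+c)]^d$.*

*(b) For every strictly positive prior,*

$$P_{\rm s}(\eta)=\min\big\{u^{\mathsf T}\tilde Gu:\ u_x\ge\sqrt{\eta_x}\ \text{ for all }x\big\},\tag{12}$$

*and the minimizer $u$ gives optimal efficiencies $\gamma_x=(\tilde Gu)_x/u_x$.*

*(c) For at most $d$ change points, with $d$ fixed and $n\to\infty$,*

$$P_{\rm s}=\Big(\frac{1-c}{1+c}\Big)^d+O(n^{-1/2}).\tag{13}$$

The proof is in Appendix B. It rests on an expansion of $\tilde G^{-1}$ over the cubes of $F$, which shows that all its entries are nonnegative. For trees this inverse is known [17], and determinants of related matrices are computed in Ref. [18].

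Part (b) explains the success of the alternating ansatz of Ref. [3]. For the uniform prior, the constant vector is the minimizer exactly when all the numbers $\sum_y(-c)^{|x\oplus y|}$ are nonnegative, and these numbers are then optimal efficiencies. The critical overlap found in Ref. [3] is the point at which constraints in Eq. (12) start to become slack.

Parts (a) and (c) show that change points are asymptotically the hardest ample classes of a given dimension. Other classes can be harder. Let $P_d$ be the infimum of $P_{\rm s}$ over all classes of dimension at most $d$, on any number of sites. In Appendix C we show that, for fixed $d\ge2$,

$$P_d=O\big((1-c)^{3d/2-1}\big)\qquad\text{as }c\to1.\tag{14}$$

Thus, for $d\ge3$, the bound in part (a) fails without ampleness.

We now ask how much of Theorem 1 survives without collective measurements. For a single change point, local protocols come very close to the optimum [4]. The simplest local protocol [3] discriminates each particle unambiguously, with efficiency $1-c$, and answers only if a single pattern fits the conclusive outcomes. At the other end are the *separable* measurements, whose elements are sums of tensor products of positive single-particle operators. They include all protocols based on local operations and classical communication. Define $P_d^{\rm L}$ and $P_d^{\rm sep}$ like $P_d$, using the simple protocol and the best separable unambiguous measurement, respectively.

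**Theorem 3.** *There are absolute constants $\alpha,\beta>0$ such that, for every sufficiently large $d$ and all $c\in(0,1)$,*

$$(1-\sqrt c)^{\beta d^2}\le P_d^{\rm L}\le P_d^{\rm sep}\le C_d\,(1-c)^{\alpha d^2},\tag{15}$$

*where $C_d$ depends only on $d$.*

A finite dimension therefore keeps the success probability finite for local protocols as well. For faint changes, however, the laws are different. As $c\to1$ at fixed $d$, the worst-case exponent of $1-c$ is of order $d$ for collective measurements and of order $d^2$ for separable ones. In particular, no fixed power of the collective success probability is a lower bound on the separable one.

The reason is that a separable measurement can certify a pattern only through a *teaching set*, that is, a set of sites on which the pattern differs from every other member of the class. Every class of dimension $d$ has a pattern with a teaching set of size $O(d^2)$ [19]. Two recent preprints construct classes in which all teaching sets have size $\Omega(d^2)$ [20,21]. In Appendix D we derive Theorem 3 from these results. Theorem 1 shows that collective measurements escape this obstruction.

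For individual hypotheses the gap can be exponential in $n$ at fixed $c$. Take at most two change points, and consider the hypothesis that nothing has changed. Its only teaching set is the whole sequence, so its separable efficiency is at most $(1-c^2)^n$. The cubes that contain this pattern have as direction sets the empty set, the single sites and the pairs of adjacent sites. Equation (11) thus gives it an efficiency of order $1/n$. No bound of the form (4) holds for separable measurements.

When errors are allowed, the worst case can be determined exactly.

**Theorem 4.** *For every class of VC dimension at most $d$ and every prior, the minimum-error measurement finds the pattern with probability at least $(1-c^2)^d$. This bound is optimal for every $d$ and $c$.*

The proof is in Appendix E. The value $(1-c^2)^d$ is the limit obtained in Ref. [6] for $d$ anomalies, which are therefore the hardest case for this figure of merit. In Appendix F we extend Eq. (4) to larger alphabets and to site-dependent mixed states, provided that the supports of the possible states at each site are uniformly linearly independent.

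To conclude, the finite success probability of the quantum change point problem extends to every family of shapes of finite VC dimension, and holds uniformly over arrangements for no other family. For ample classes the SDP reduces to a quadratic program, which settles the asymptotics of several change points between two known states. For general classes and faint changes, collective measurements lower the worst-case exponent from quadratic to linear in the dimension. We have not determined the exact collective exponent for the uniform prior, which lies between $\max\{d,3d/2-1\}$ and $4d$. It also remains open whether Eq. (4) can be attained online with a quantum memory whose size depends only on $d$ and $c$.

## Appendix A: The dual program

For a positive diagonal matrix $\Gamma$, the condition $\Gamma\le G$ is equivalent to $\Lambda\ge G^{-1}$, where $\Lambda=\Gamma^{-1}$. Hence

$$R=\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ \Lambda\ge G^{-1}\}.$$

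For a real symmetric multiplier $Z\ge0$, the Lagrangian $\operatorname{tr}\Lambda+\operatorname{tr}Z(G^{-1}-\Lambda)$ is bounded below in $\Lambda$ exactly when $Z_{xx}=1$ for all $x$. Both programs are strictly feasible, as we can take for $\Lambda$ a large multiple of the identity and for $Z$ the identity. Strong duality gives

$$R=\max\{\operatorname{tr}G^{-1}Z:\ Z\ge0,\ Z_{xx}=1\}.\tag{16}$$

Write an optimal $Z$ as $Z_{xy}=\langle f_x,f_y\rangle$ with unit vectors $f_x$, and put $v_x=\sum_y(G^{-1})_{xy}f_y$. Then

$$\sum_{x,y}G_{xy}\langle v_x,v_y\rangle=\sum_x\langle v_x,f_x\rangle=\operatorname{tr}G^{-1}Z=R.$$

The second expression is at most $\sum_x\|v_x\|$, which proves Eq. (7).

In the other direction, Eq. (2) and the Cauchy–Schwarz inequality show that every nonzero real vector $(v_x)$ satisfies

$$R\ge\frac{\big(\sum_x|v_x|\big)^2}{\big\|\sum_xv_x|\Psi_x\rangle\big\|^2}.\tag{17}$$

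## Appendix B: Optimality for ample classes

In this section we prove Theorem 2. We use three standard properties of an ample class $F$ [16].

1. A set is shattered if and only if it is the direction set of a cube contained in $F$.
2. A nonempty intersection of $F$ with a cube is ample.
3. The class $F^S$ of strings on the complement of $S$ all of whose extensions lie in $F$ is ample, if it is nonempty.

The elements of $F^S$ label the cubes of $F$ with direction set $S$. By properties 1 and 3, their number equals the number of direction sets of cubes in $F^S$, which is the number of sets $T\supseteq S$ shattered by $F$. Summing over $S$, we obtain

$$\sum_{Q\subseteq F}z^{\dim Q}=\sum_{T\ \mathrm{shattered}}(1+z)^{|T|}.\tag{18}$$

In particular, $\chi(F):=\sum_{Q\subseteq F}(-1)^{\dim Q}$ equals 1 for every nonempty ample class.

The matrix $\tilde G$ is obtained from $G$ by conjugation with $\mathrm{diag}\{(-1)^{|x|}\}$, so $\Gamma\le G$ is equivalent to $\Gamma\le\tilde G$. Define

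$$\tilde g=\begin{pmatrix}1&-c\\-c&1\end{pmatrix},\qquad h=\tilde g^{-1}-\mathbb 1=\frac c{1-c^2}\begin{pmatrix}c&1\\1&c\end{pmatrix}.$$

For a cube $Q\subseteq F$ with direction set $S$, let $(H_Q)_{xy}=\prod_{i\in S}h_{x_iy_i}$ if $x,y\in Q$, and let the other entries be zero. We claim that

$$\tilde G^{-1}=H:=\sum_{Q\subseteq F}H_Q.\tag{19}$$

The matrix $h\tilde g=\mathbb 1-\tilde g$ has zero diagonal and off-diagonal entries $c$. For $x\in Q$ and $y\in F$ we thus have

$$(H_Q\tilde G)_{xy}=\prod_{i\in S}(h\tilde g)_{x_iy_i}\prod_{i\notin S}\tilde g_{x_iy_i}=\begin{cases}(-1)^{|S|}\tilde G_{xy}&\text{if }S\subseteq x\oplus y,\\0&\text{otherwise.}\end{cases}$$

Put $D=x\oplus y$. For $J\subseteq D$, let $A_J$ consist of the patterns of $F$ that agree with $y$ on $J$ and outside $D$. Then

$$(H\tilde G)_{xy}=\tilde G_{xy}\sum_{Q:\ x\in Q\subseteq A_\emptyset}(-1)^{\dim Q}.$$

A cube in $A_\emptyset$ misses $x$ exactly when it lies in $A_{\{i\}}$ for some $i\in D$. By inclusion and exclusion, the last sum equals $\sum_{J\subseteq D}(-1)^{|J|}\chi(A_J)$. Each $A_J$ contains $y$ and is ample, so $\chi(A_J)=1$. The sum is therefore 1 if $x=y$ and 0 otherwise, which proves Eq. (19).

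We begin with part (a). The rows of $h$ sum to $c/(1-c)$, so the row sums $\lambda_x$ of $H$ are the numbers $1/\gamma_x$ of Eq. (11). Since $H$ is symmetric with nonnegative entries,

$$\sum_x\lambda_xw_x^2-w^{\mathsf T}Hw=\frac12\sum_{x,y}H_{xy}(w_x-w_y)^2\ge0$$

for every real $w$. Hence these efficiencies are feasible. Conversely, any feasible $\Gamma>0$ satisfies $\Gamma^{-1}\ge H$. Evaluating this on the vector of ones gives $\operatorname{tr}\Gamma^{-1}\ge\sum_x\lambda_x$. Thus

$$R=\sum_x\lambda_x=\sum_{Q\subseteq F}\Big(\frac{2c}{1-c}\Big)^{\dim Q}=\sum_{T\ \mathrm{shattered}}K^{|T|},$$

by Eq. (18). There are $N$ shattered sets, each of size at most $d$, so $P_{\rm s}\ge N/R\ge K^{-d}$.

For part (b), any feasible $\Gamma$ and any $u$ with $u_x\ge\sqrt{\eta_x}$ satisfy $u^{\mathsf T}\tilde Gu\ge\sum_x\gamma_xu_x^2\ge\sum_x\eta_x\gamma_x$. It remains to attain equality. Let $u$ be the minimizer in Eq. (12), which exists because $\tilde G>0$, and put $w=\tilde Gu$. Minimality implies $w_x\ge0$, with $w_x=0$ whenever $u_x>\sqrt{\eta_x}$. Define $\gamma_x=w_x/u_x\ge0$. Then

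$$H\Gamma u=Hw=u.$$

The matrix $H\Gamma$ has nonnegative entries and a strictly positive eigenvector with eigenvalue 1, so its spectral radius is 1 [22]. It is similar to $H^{1/2}\Gamma H^{1/2}$, whence $H^{1/2}\Gamma H^{1/2}\le\mathbb 1$ and $\Gamma\le\tilde G$. Finally, $\sum_x\eta_x\gamma_x=\sum_xu_x^2\gamma_x=u^{\mathsf T}\tilde Gu$.

For part (c), the lower bound follows from part (a). For the upper bound, mark $\lfloor n/m\rfloor$ disjoint windows of $m$ consecutive positions. A choice of $d$ windows, with one switch in each, gives $m^d$ patterns. If the switch positions of two such patterns are $k_j$ and $k_j'$, their overlap is $\prod_jc^{|k_j-k_j'|}$. Apply Eq. (2) with $v=(-1)^{k_1+\dots+k_d}$ on these patterns and $v=0$ elsewhere. Their efficiencies sum to at most

$$\Big[\sum_{i,j=1}^m(-c)^{|i-j|}\Big]^d=\Big[\frac mK+\frac{2c[1-(-c)^m]}{(1+c)^2}\Big]^d\le\Big(\frac mK+1\Big)^d.$$

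These disjoint groups contain $\binom{\lfloor n/m\rfloor}{d}m^d=N[1-O(m/n)]$ patterns in total. Hence $P_{\rm s}\le(K^{-1}+m^{-1})^d+O(m/n)$, and $m=\lfloor\sqrt n\rfloor$ gives Eq. (13).

## Appendix C: Hard classes

Here we prove the last assertion of Theorem 1 and Eq. (14). Take integers $t>k\ge1$ and $\Delta\ge1$, and a prime $r>\max\{t,\Delta\}$. The sites are the pairs in $\{1,\dots,t\}\times\mathbb F_r$. The class has two kinds of patterns.

* The *small patterns* are the graphs of $\mathbb F_r$-valued functions defined on at most $k$ of the points $1,\dots,t$.
* The *blocks* are the graphs, on all $t$ points, of the polynomials of degree at most $k$ whose coefficient of degree $k$ lies in a fixed set of $\Delta$ field elements.

There are $\Delta r^k$ blocks, and two blocks share at most $k$ sites. Each of the $\binom tkr^k$ small patterns of size $k$ lies in exactly $\Delta$ blocks.

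The VC dimension is at most $k+1$. Indeed, a shattered set of size $k+2$ would lie in a block $B$. Any pattern containing $k+1$ of its sites would then be $B$, so no restriction would have exactly $k+1$ mutated sites.

Write $|\phi\rangle=c|0\rangle+s|1\rangle$ with $s=\sqrt{1-c^2}$, and let $|T\rangle$ be the basis state with ones on the set $T$. Expanding the tensor products gives

$$|\Psi_x\rangle=\sum_{T\subseteq x}c^{|x|-|T|}s^{|T|}|T\rangle,\qquad s^{|T|}|T\rangle=\sum_{x\subseteq T}(-c)^{|T|-|x|}|\Psi_x\rangle.$$

For a block $B$, the projection of $|\Psi_B\rangle$ onto the basis states with more than $k$ ones is therefore

$$|\Theta_B\rangle=|\Psi_B\rangle-\sum_{T\subseteq B,\ |T|\le k}c^{t-|T|}\sum_{x\subseteq T}(-c)^{|T|-|x|}|\Psi_x\rangle.\tag{20}$$

These vectors have norm at most 1. They are mutually orthogonal, because two blocks share at most $k$ sites. Define $v_x$ by $\sum_B|\Theta_B\rangle=\sum_xv_x|\Psi_x\rangle$. Then

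$$\Big\|\sum_xv_x|\Psi_x\rangle\Big\|^2\le\Delta r^k.\tag{21}$$

From now on let $t=\lfloor k/p\rfloor$, which exceeds $k$ whenever $k\ge p/c$.

We first fix $c$ and take $k$ large. Summing the coefficients of the small patterns with signs $(-1)^{|x|}$ gives

$$\sum_x|v_x|\ge\Delta r^k\Big|\sum_{j=0}^k(-1)^jb_j\Big|,\qquad b_j=\binom tjc^{t-j}(1+c)^j=K^j\pi_j,$$

where $\pi_j=\binom tjp^jc^{t-j}$ is the binomial distribution. Since $(t+1)p-1<k<(t+1)p$, its mode is $k$. Thus $\pi_k\ge1/(t+1)$ and $b_{j-1}\le b_j/K$ for $j\le k$. The modulus of the alternating sum is then at least $b_k-b_{k-1}\ge(1-K^{-1})K^k/(t+1)$.

Choose $\Delta=2^t$. There are at most $2^tr^k$ small patterns, so $N\le2\Delta r^k$. Equations (17) and (21) yield

$$\frac RN\ge\frac{(1-K^{-1})^2}{2(t+1)^2}\,K^{2k}.\tag{22}$$

Suppose that Eq. (4) held with a constant $\theta$ in place of 4. Letting $k\to\infty$ with $d=k+1$ would give $K^2\le(1-c)^{-\theta}$ for every $c$. Letting $c\to0$ gives $\theta\ge4$.

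We now fix $d=k+1\ge2$ and take $c$ close to 1. Give each block $B$ its own $d$ additional sites, and replace $B$ by the $2^d$ patterns obtained by adding any subset of them. The dimension is still at most $d$. To see this, note that a shattered set without additional sites is shattered by the original class. If a shattered set contains an additional site of $B$, all patterns mutated there agree outside the $d$ additional sites of $B$, so the set lies within those sites.

We bound the sum of the efficiencies in three parts.

* Each of the $\Delta r^k$ new cubes contributes at most $(2p)^d$, as in the derivation of Eq. (6).
* By Eq. (20), $v_x=-\Delta c^{t-k}$ for every small pattern of size $k$. By Eqs. (2) and (21), these patterns together contribute at most $r^kc^{-2(t-k)}/\Delta$.
* There are at most $2^tr^{k-1}$ remaining patterns.

Dividing by $N\ge\binom tkr^k$ and letting $r\to\infty$, we find

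$$P_d\le\binom tk^{-1}\Big[\Delta(2p)^d+\frac{c^{-2(t-k)}}\Delta\Big].$$

As $c\to1$, we have $c^{t-k}\to e^{-k}$, and $\binom tk$ is of order $p^{-k}$. The choice $\Delta=\lceil p^{-d/2}\rceil$ gives $P_d=O(p^{k+d/2})$, which is Eq. (14).

## Appendix D: Local and separable strategies

A set $S$ is a teaching set for $x\in F$ if no other pattern of $F$ agrees with $x$ on $S$. We use two results, in which $\alpha$ and $\beta_0$ are positive absolute constants.

1. Every nonempty finite class of VC dimension at most $d$ contains a pattern with a teaching set of size at most $\beta_0d^2$ [19].
2. For every sufficiently large $d$ there is a finite class of VC dimension $d$ in which every teaching set of every pattern has size at least $\alpha d^2$ [20,21].

The second result enters only the upper bound of Theorem 3.

We first show that every separable unambiguous measurement satisfies

$$\gamma_x\le\sum_{S\text{ teaching set for }x}(1-c^2)^{|S|}.\tag{23}$$

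Write $E_x$ as a finite sum of terms $|w\rangle\langle w|$ with $|w\rangle=\bigotimes_i|w_i\rangle$. By positivity, each $|w\rangle$ is orthogonal to $|\Psi_y\rangle$ for all $y\in F\setminus\{x\}$. Terms that are also orthogonal to $|\Psi_x\rangle$ do not contribute to $\gamma_x$, and we discard them.

For each remaining term let $S(w)=\{i:\langle w_i|\psi_{1-x_i}\rangle=0\}$. If $y\ne x$, some factor $\langle w_i|\psi_{y_i}\rangle$ vanishes, and necessarily $y_i\ne x_i$. Hence $S(w)$ is a teaching set for $x$. The sum of the terms with $S(w)=S$ is at most $\mathbb 1$, and is supported in the range of the projector

$$\Pi_S=\bigotimes_{i\in S}\big(\mathbb 1-|\psi_{1-x_i}\rangle\langle\psi_{1-x_i}|\big)\otimes\bigotimes_{i\notin S}\mathbb 1.$$

This sum is therefore at most $\Pi_S$. Since $\langle\Psi_x|\Pi_S|\Psi_x\rangle=(1-c^2)^{|S|}$, Eq. (23) follows.

Fix one class as in result 2, with $n(d)$ sites. Equation (23) gives $\gamma_x\le2^{n(d)}[2(1-c)]^{\alpha d^2}$ for all its patterns. This is the upper bound in Eq. (15). The middle inequality holds because the simple protocol is separable.

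For the lower bound, take any class of dimension at most $d$, and put $q=1-\sqrt c$. The set of sites with conclusive outcomes is independent of the pattern. It is distributed as $S\cup S'$, where $S$ and $S'$ are independent random sets of density $q$.

Given $S$, divide $F$ into $|F_S|$ subclasses according to the restriction to $S$. By result 1, each subclass contains a pattern with a teaching set, relative to that subclass, of size at most $\beta_0d^2$. With probability at least $q^{\beta_0d^2}$ the set $S'$ contains this teaching set, and the pattern is then identified whenever it occurs. The success probability is thus at least $q^{\beta_0d^2}\,\mathbb E_q|F_S|/N$.

Finally, $\sum_{i\in S}(|F_S|-|F_{S\setminus\{i\}}|)$ counts the pairs of neighbors in $F_S$, so it is at most $d|F_S|$. The argument leading to Eq. (10) gives $\mathbb E_q|F_S|\ge q^dN$. This proves Eq. (15) with $\beta=\beta_0+1$.

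## Appendix E: Minimum error

Let $G[A]$ be the Gram matrix of a class $A$, with $\det G[\emptyset]=1$. We claim that

$$\det G[A]\ge(1-c^2)^{d|A|}\tag{24}$$

whenever $A$ has dimension at most $d$. We use the Sauer–Shelah induction on the number of sites [23]. The case of no sites is trivial.

Let $U$ be the restriction of $A$ to all sites but the last, and let $I\subseteq U$ consist of the strings with both extensions in $A$. Then $|A|=|U|+|I|$. The class $U$ has dimension at most $d$, and $I$ is empty or has dimension at most $d-1$.

The $2|I|$ source states that extend strings of $I$ have Gram determinant $(1-c^2)^{|I|}(\det G[I])^2$. Project the other source states onto the orthogonal complement of their span. The results are the vectors $|\Psi_x^\perp\rangle\otimes|\psi_{b(x)}\rangle$ for $x\in U\setminus I$. Here $b(x)$ is the last bit of the unique extension of $x$, and $|\Psi_x^\perp\rangle$ is the component of $|\Psi_x\rangle$ orthogonal to the states of $I$.

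The Gram matrix of these vectors is the entrywise product of two positive semidefinite matrices. The first has determinant $\det G[U]/\det G[I]$, and the second has unit diagonal. Oppenheim's inequality, $\det(M\circ M')\ge\det M\prod_jM'_{jj}$ [22], gives

$$\det G[A]\ge(1-c^2)^{|I|}\det G[I]\det G[U]\ge(1-c^2)^{|I|+(d-1)|I|+d|U|},$$

which proves Eq. (24).

Now order the patterns of $F$ so that $\eta_1\ge\dots\ge\eta_N$, and set $\eta_{N+1}=0$. Measure in the Gram–Schmidt basis $\{|e_j\rangle\}$ of the source states taken in this order, and let $\sigma_j=|\langle e_j|\Psi_j\rangle|^2$. The product $\sigma_1\cdots\sigma_m$ is the Gram determinant of the first $m$ states. Equation (24) and the inequality of arithmetic and geometric means give $\sum_{j\le m}\sigma_j\ge m(1-c^2)^d$. Therefore

$$\sum_j\eta_j\sigma_j=\sum_m(\eta_m-\eta_{m+1})\sum_{j\le m}\sigma_j\ge(1-c^2)^d.$$

The class of all patterns with exactly $d$ mutated sites has dimension at most $d$. Under the uniform prior, its optimal minimum-error success probability tends to $(1-c^2)^d$ as $n\to\infty$, by Eq. (11) of Ref. [6]. This completes the proof of Theorem 4.

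## Appendix F: Larger alphabets and mixed states

Let $\Sigma$ be a finite alphabet and $F\subseteq\Sigma^n$. At site $i$, the letter $a$ is prepared as a known density operator with finite-dimensional support $V_{i,a}$, independently of the other sites. Assume that, for some $p\in(0,1)$ and every site $i$,

$$\Big\|\sum_aw_a\Big\|^2\ge p\sum_a\|w_a\|^2\qquad\text{for all }w_a\in V_{i,a}.\tag{25}$$

For two pure states this holds with $p=1-c$. Assume also that, for every $S$ and every $A\subseteq F_S$,

$$\sum_{i\in S}\big(|A|-|A_{S\setminus\{i\}}|\big)\le d|A|.\tag{26}$$

For two letters, $d$ can be taken to be the VC dimension [13]. For general alphabets, Pabbaraju has proved Eq. (26) with $d$ equal to the Daniely–Shalev-Shwartz dimension of $F$ [24]. We show that under these two assumptions there is an unambiguous measurement with $\sum_x1/\gamma_x\le Np^{-4d}$.

Put $V_x=\bigotimes_iV_{i,x_i}$. Let $J$ be the map that sends an element of $\bigoplus_xV_x$ to the sum of its components in the physical space, and put $G=J^\dagger J$.

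By Eq. (25), the Gram operator of site $i$ on $\bigoplus_aV_{i,a}$ can be written as $p\mathbb 1+(1-p)W_i^\dagger W_i$. Its diagonal blocks are identities, so the restriction $W_{i,a}$ of $W_i$ to $V_{i,a}$ is an isometry. Hence

$$G_{xy}=\bigotimes_i\big[p\,\delta_{x_iy_i}\mathbb 1+(1-p)W_{i,x_i}^\dagger W_{i,y_i}\big].$$

For $v_x\in V_x\otimes\mathcal E$, where $\mathcal E$ is an auxiliary space, define

$$v_S(a)=\sum_{x:\,x|_S=a}\Big(\bigotimes_{i\notin S}W_{i,x_i}\Big)v_x.$$

Then $\langle v,Gv\rangle=\mathbb E_p\sum_a\|v_S(a)\|^2$, as in Eq. (8).

Removing a site $i$ from $S$ applies an isometry to each $v_S(a)$, and then adds the vectors within each group of strings that agree outside $i$. By the triangle inequality, a group lowers $\ell(S)$ by at most twice the sum of all its norms except the largest. The total decrease is thus at most

$$2\int_0^\infty\big(|A_\tau|-|(A_\tau)_{S\setminus\{i\}}|\big)\,\mathrm d\tau.$$

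Summing over $i$ and using Eq. (26), we again obtain the bound $2d\,\ell(S)$ of Eq. (9). Consequently $\langle v,Gv\rangle\ge p^{4d}(\sum_x\|v_x\|)^2/N$. In particular, $G$ is invertible.

Let $\Pi_x$ project onto the summand $V_x$, and let $R$ be the minimum of $\sum_x\lambda_x$ subject to $\sum_x\lambda_x\Pi_x\ge G^{-1}$. The dual program is Eq. (16) with the constraints $\operatorname{tr}\Pi_xZ=1$. A purification $f$ of an optimal $Z$ has components of norm one. With $v=G^{-1}f$ we find $R=\langle v,Gv\rangle=\langle v,f\rangle\le\sum_x\|v_x\|$, and hence $R\le Np^{-4d}$.

For optimal $\lambda_x$, put $\gamma_x=1/\lambda_x$ and

$$E_x=\gamma_x\,JG^{-1}\Pi_xG^{-1}J^\dagger.$$

Since $\sum_x\gamma_x\Pi_x\le G$, we have $\sum_xE_x\le JG^{-1}J^\dagger\le\mathbb 1$. Moreover, $J^\dagger E_xJ=\gamma_x\Pi_x$. The outcome $x$ therefore has probability $\gamma_x\delta_{xy}$ on every state supported in $V_y$, as required.
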